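# Nonparametric estimation of sharp conditional modes under unknown, nonclassical, ordinary smooth measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modes of a response $Y$ given a covariate $X$ that is seen only through one nondifferential surrogate $W$. The law of the error $W-X$ is unknown and may depend on $X$. No replicates, instruments or validation data are available. We assume that, given $X$, the error is ordinary smooth of order $b$ with its singularity at zero. We also assume that the modes are sharp, meaning that they are the singular points, of a common order $a$, of the conditional density ($a=2$ for a kink). Finitely many non-crossing, non-constant $C^1$ mode curves are then identified, although the conditional mean and quantiles are not.

Suppose further that the curves are separated, have Hölder smoothness $\beta\ge2$ and have slopes bounded away from zero, and that the rest of the model is correspondingly smooth. For $a+b>1$, an explicit estimator finds the number of curves and attains the uniform rate $(\log n/n)^{\beta/(2\beta+2a+2b-2)}$. It uses only upper bounds on $\beta$ and on the constants of the class. If $a>1$ and $a+b>3/2$, this rate cannot be improved even when the error is classical and its law is known. For one such curve with homoscedastic normal scatter and $b=2$, identification persists but the minimax rate is $(\log n)^{-\beta/2}$.

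**MSC:** Primary 62G08; secondary 62G20, 62C20.

**Keywords:** Bandwidth selection, Fourier transform, identification, local mode, minimax rate, nonclassical measurement error.

## 1. Introduction

Modal regression describes the most likely responses at each covariate value, and it can display several branches where a mean or quantile curve displays one (Einbeck and Tutz, 2006; Chen et al., 2016). Zhou and Huang (2016) initiated its study with an error-prone covariate. They built deconvoluting kernel estimators for a classical error of known distribution, and they left open questions on minimax optimality, covariate-dependent bandwidths and errors in the response. Later work treats parametric mode functions, again with classical errors (Li and Huang, 2019; Shi et al., 2021; Liu and Huang, 2024).

In practice the error distribution is rarely known, and the error often depends on the true value. Unknown classical errors can be handled with replicates (Delaigle, Hall and Meister, 2008), and nonclassical errors with an instrument (Hu and Schennach, 2008). Without such side information, Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) identify a regression function when the measurement error and the regression error are both independent of $X$. The latter authors also obtain logarithmic rates for a latent density. Closest to our setting, Hu, Schennach and Shiu (2022) identify a monotone regression function under nonclassical error, assuming an independent regression error and completeness conditions. We know of no minimax rate for regression on a single continuous surrogate with an unknown nonclassical error.

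We show that for sharp modes none of this information is needed. Throughout, the error is nondifferential and, given $X$, ordinary smooth with its singularity at zero. A Laplace error whose scale and skewness vary with $X$ is an example; a normal error is not. The response may be heteroscedastic, skewed and multimodal. We obtain four results.

1. Non-crossing, non-constant $C^1$ curves of sharp modes are identified (Theorem 3.1). In the same model, the conditional mean and every conditional quantile are unidentified (Proposition 3.1).
2. Suppose the curves are separated and $\beta$-smooth with $\beta\ge2$, their slopes are bounded away from zero, and the smoothness conditions of Appendix A hold. If $a+b>1$, a data-driven estimator attains the uniform rate
$$\delta_n=(\log n/n)^{\beta/(2\beta+2a+2b-2)}\tag{1.1}$$
without knowing the error law, the number of modes, $a$, $b$ or $\beta$ (Theorem 4.1).
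3. If $a>1$ and $a+b>3/2$, the rate (1.1) is minimax even for a known classical error (Theorem 3.3). Knowing the error law therefore does not improve the rate.
4. For a single curve with standard normal scatter and an unknown error of order $b=2$, the minimax rate is only $(\log n)^{-\beta/2}$ (Theorem 3.4). Sharpness thus cannot simply be dropped.

Several of our tools have a history. It is a principle of microlocal analysis that an elliptic operator does not move singularities (Hörmander, 1985). For a known convolution, the location of a single singular point was studied by Neumann (1997), by Goldenshluger, Tsybakov and Zeevi (2006), whose probe function is of the same type as our $K_1$, and by Goldenshluger et al. (2008), who treat it as frequency estimation. Delaigle and Hall (2016) and Nghiem, Byrd and Potgieter (2020) use Fourier phases to remove unknown symmetric classical errors. Our bandwidth rule is a version of the method of Lepski (1991).

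Section 2 constructs the estimator and Section 3 gives its theory. Section 4 treats bandwidth selection. Section 5 contains examples, including an error-prone response, and Section 6 lists what remains open. Coded conditions and proofs are in the appendices.

## 2. Nonparametric estimation of sharp modes

### 2.1. Data and measurement error model

We observe independent copies $(W_j,Y_j)$, $j=1,\dots,n$, of $(W,Y)$. The pair $(X,Y)$ has density $p(x,y)$, and $W$ and $Y$ are independent given $X$. Put $U=W-X$ and
$$\phi(t|x)=E(e^{itU}\mid X=x),\qquad \psi(t,x)=\int e^{ity}p(x,y)\,dy .$$
The curves are modelled on $J=(-2,2)$ and estimated on $I=[-1,1]$.

Our two structural assumptions are that, for $x\in J$ and $t\to+\infty$,
$$\phi(t|x)=t^{-b}\{c(x)+o(1)\},\qquad \psi(t,x)=\rho(t)\Big\{\sum_{k=1}^N d_k(x)e^{itm_k(x)}+o(1)\Big\}.\tag{2.1}$$
Here $c$ and the $d_k$ are nonvanishing complex functions, and everything on the right-hand sides is unknown. Conditions (CU1) and (CP1) make (2.1) precise.

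The first relation is ordinary smoothness (Fan, 1991), with a limit that may depend on $x$. When $\rho(t)=t^{-a}$, the second says that $p(x,\cdot)$ has singularities of order $a$ at $m_1(x)<\dots<m_N(x)$ and is smoother elsewhere.

The target is $M(x)=\{m_1(x),\dots,m_N(x)\}$. We call the modes *sharp* when $\rho(t)=t^{-a}$ and $M(x)$ is the set of local modes. The upper bounds concern $M(x)$ whether or not its points are modes. The lower bounds use only unimodal densities with mode $m_1(x)$. An estimator $\hat M$ is judged by its uniform Hausdorff error
$$\Delta_n=\sup_{x\in I}\mathrm{Haus}\{\hat M(x),M(x)\}.$$

### 2.2. A transform free of the error distribution

Let $K_1(u)=(2\pi)^{-1}\int e^{isu}\kappa(s)\,ds$, where $\kappa$ is real, even, smooth and compactly supported in $\mathbb R\setminus\{0\}$. Define
$$\hat\Lambda(t,x)=\frac1n\sum_{j=1}^nK_1\{t(W_j-x)\}e^{itY_j},\qquad \Lambda(t,x)=E\hat\Lambda(t,x).$$
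Unlike a deconvoluting kernel, $K_1$ does not involve the law of $U$. We shall see that $t\mapsto\Lambda(t,x)$ oscillates at the frequencies $m_k(x)$, and that the error law affects only the amplitudes.

Let $L\ge1$ be the constant in (CU2) and (CP2), and put $\ell=1/(10L)$. To isolate one curve we use a smooth window $K_2$, equal to one on $[-3\ell,3\ell]$ and to zero outside $[-4\ell,4\ell]$. Set
$$\hat\Lambda(t,x,z)=\frac1n\sum_{j=1}^nK_1\{t(W_j-x)\}K_2(Y_j-z)e^{itY_j},\qquad \Lambda(t,x,z)=E\hat\Lambda(t,x,z).$$

### 2.3. Phase estimator

Let $\omega_0$ and $\omega$ be the weights on $(1,2)$ described in (CK2). Starting values are found at the low frequency $T_0=\log n$. Compute
$$\hat Q(x,y)=\int\omega_0(\tau)e^{-iT_0\tau y}\hat\Lambda(T_0\tau,x)\,d\tau ,$$
$$S(x)=\Big\{y\in[-L,L]:|\hat Q(x,y)|\ge T_0^{-1/2}\max_{|y'|\le L}|\hat Q(x,y')|\Big\}.$$
Set $y_1=\min S(x)$ and $y_{k+1}=\min\{y\in S(x):y\ge y_k+5\ell\}$, stopping when this set is empty. Let $\hat N(x)$ be the number of points obtained. Round each $y_k$ to a nearest point $z_k$ of the grid $\mathcal G=\ell\mathbb Z\cap[-L-1,L+1]$.

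Given a starting value $z$ and a bandwidth $1/T$, the mode estimator is
$$\hat m_T(x,z)=\int\omega(\tau)\,\mathrm{Im}\,\frac{\partial_t\hat\Lambda(T\tau,x,z)}{\hat\Lambda(T\tau,x,z)}\,d\tau=-\frac1T\int\omega'(\tau)\hat\theta(T\tau)\,d\tau,\tag{2.2}$$
where $\hat\theta$ is a continuous argument of $\hat\Lambda(\cdot,x,z)$ on $[T,2T]$. Differentiating $e^{itY_j}$ produces a weighted mean of the responses. Thus (2.2) resembles a mean-shift step with complex weights, but no iteration is required.

Put $\alpha_n=(\log n/n)^{1/2}$ and $\mathcal T=\{2^jT_0:j=0,1,\dots\}\cap[T_0,1/\alpha_n]$. Suppressing $(x,z)$, define
$$\hat\lambda_T=\min_{T\le t\le2T}|\hat\Lambda(t,x,z)|,\qquad \hat{\mathcal T}=\{T\in\mathcal T:\hat\lambda_T\ge\alpha_n\},\qquad \hat s_T=\frac{\alpha_n}{T^2\hat\lambda_T}.$$
We use (2.2) only for $T\in\hat{\mathcal T}$, where it is well defined. The quantity $\hat s_T$ will serve as an observable noise level.

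## 3. Asymptotic properties

### 3.1. Identification

**Lemma 3.1.** *Under (CU1) and (CP1), for each $x\in J$, as $t\to\infty$,*
$$\Lambda(t,x)=t^{-b-1}\rho(t)\Big\{\sum_{k=1}^NB_k(x)e^{itm_k(x)}+o(1)\Big\}.$$
*Here $B_k(x)=0$ if $m_k'(x)=0$. Otherwise $|B_k(x)|=|c(x)d_k(x)\kappa\{m_k'(x)\}|\,|m_k'(x)|^{-b}$.*

The transform sees a curve only where its slope is nonzero. A continuity argument recovers turning points and flat stretches.

**Theorem 3.1.** *Consider two laws of $(X,Y,W)$ that satisfy (CU1) and (CP1), possibly with different $b$, $\rho$ and $N$. If they give the same law of $(W,Y)$, then they have the same $N$ and the same curves $m_1,\dots,m_N$ on $J$.*

Let $\mathcal P=\mathcal P(a,b,\beta,L)$ be the class of laws satisfying (CU2) and (CP2), which are quantitative versions of (2.1) with $\rho(t)=t^{-a}$. Theorem 3.1 has no analogue for means or quantiles, even in this smaller class.

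**Proposition 3.1.** *For any $\beta\ge2$ and large $L$, the class $\mathcal P(2,2,\beta,L)$ contains two laws with classical Laplace errors and the same law of $(W,Y)$, such that:*

*(i) under both, $p(x,\cdot)$ is unimodal with mode $x$ for all $x\in J$;*

*(ii) their conditional means differ at all but finitely many $x\in J$, and so do their conditional quantiles of any given level in $(0,1)$.*

### 3.2. Convergence rates

Write $q=a+b$. In this subsection the law belongs to $\mathcal P$, conditions (CK1) and (CK2) hold, $q>1$, and $2\le\beta\le\bar\beta$ with $\bar\beta$ as in (CK2). Unless stated otherwise, constants depend only on $(a,b,\beta,L)$ and the kernels and weights. The first lemma controls the bias and the second the stochastic error.

**Lemma 3.2.** *There is $t_0$ such that, uniformly for $x\in I$ and $t\ge t_0$,*
$$\Lambda(t,x)=t^{-q-1}\Big\{\sum_kB_k(x)e^{itm_k(x)}+O(t^{-1})\Big\},\qquad |B_k(x)|\asymp1.\tag{3.1}$$
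*If also $|z-m_k(x)|\le2\ell$, then $|\Lambda(t,x,z)|\asymp t^{-q-1}$, and a continuous argument $\theta$ of $\Lambda(\cdot,x,z)$ satisfies*
$$\Big|-\frac1T\int\omega'(\tau)\theta(T\tau)\,d\tau-m_k(x)\Big|\le C_1T^{-\beta},\qquad T\ge t_0.\tag{3.2}$$

Let $\lambda_T=\min_{T\le t\le2T}|\Lambda(t,x,z)|$.

**Lemma 3.3.** *There is $C_0$, depending only on $L$ and the kernels and weights, such that for large $n$ the following hold with probability at least $1-1/n$, simultaneously for all $x\in I$ and $z\in\mathcal G$:*
$$|\hat Q(x,y)-E\hat Q(x,y)|\le C_0\alpha_n\quad\text{for }|y|\le L;\tag{3.3}$$
$$|\hat\Lambda-\Lambda|(t,x,z)\le C_0\alpha_nt^{-1/2}\quad\text{for }T_0\le t\le2/\alpha_n;\tag{3.4}$$
$$\Big|\int\omega'(\tau)\frac{\hat\Lambda-\Lambda}{\Lambda}(T\tau,x,z)\,d\tau\Big|\le\frac{C_0\alpha_n}{T\lambda_T}\quad\text{for }T\in\mathcal T\text{ with }\lambda_T\ge\alpha_n/2.\tag{3.5}$$

Averaging over frequencies in (3.5) gains a factor $T^{-1/2}$ over (3.4). This gain is what makes the estimator rate optimal. Put
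$$A_0=2C_0+2\|\omega'\|_1C_0^2,\qquad T_n=\alpha_n^{-1/(\beta+q-1)},$$
so that $\delta_n=T_n^{-\beta}=\alpha_nT_n^{q-1}$.

**Theorem 3.2.** *Under the assumptions of this subsection, there are $n_0$ and $c_1\in(0,1]$ such that, for $n\ge n_0$ and every law in $\mathcal P$, the following holds with probability at least $1-1/n$. For all $x\in I$ we have $\hat N(x)=N$. For all $x\in I$, $k\le N$ and $T\in\hat{\mathcal T}(x,z_k)$,*
$$|\hat m_T(x,z_k)-m_k(x)|\le C_1T^{-\beta}+A_0\hat s_T,\qquad \hat s_T\asymp\alpha_nT^{q-1}.\tag{3.6}$$
*Moreover, $\hat{\mathcal T}(x,z_k)$ contains every $T\in\mathcal T$ with $T\le c_1T_n$.*

In particular, the largest $T\in\mathcal T$ below $c_1T_n$ gives $\Delta_n=O_P(\delta_n)$.

### 3.3. Minimax lower bounds

**Theorem 3.3.** *Let $a>1$, $b\ge0$, $a+b>3/2$ and $\beta\ge2$. Fix an error law that does not depend on $x$, satisfies (CU2) for some constant, and has $E|U|<\infty$. Let $\mathcal P_U\subset\mathcal P$ consist of the laws with this error, with $N=1$, and with $p(x,\cdot)$ unimodal with unique mode $m_1(x)$ for $x\in J$. If $L$ is large enough, there is $c>0$ such that*
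$$\liminf_{n\to\infty}\ \inf_{\hat M}\ \sup_{\mathcal P_U}P(\Delta_n\ge c\delta_n)\ge1/2 .$$
*The infimum includes estimators that use the error law.*

Such an error exists for every $b$: take a gamma law of shape $b$, or $U=0$ if $b=0$. Under the restrictions of Theorem 3.3, $\delta_n$ is therefore the minimax rate over both $\mathcal P_U$ and $\mathcal P$.

We next replace the sharp mode by a normal one. Let $\mathcal N(\beta,L)$ consist of the laws for which:

- (CU2) holds with $b=2$;
- $Y=m(X)+\epsilon$, with $\epsilon$ standard normal and independent of $(X,W)$, and $E|Y|\le L$;
- $X$ has a density $f_X\le L$;
- on $J$ we have $\|m\|_\beta\le L$, $\|f_X\|_{\beta-1}\le L$, $|m'|\ge1/L$ and $f_X\ge1/L$.

Theorem 3.1 applies to this class, with $\rho(t)=e^{-t^2/2}$.

**Theorem 3.4.** *Let $\beta\ge2$ and let $L$ be large. There are $c,C>0$ such that some estimator satisfies $\sup_{\mathcal N}P\{\Delta_n>C(\log n)^{-\beta/2}\}\to0$, while*
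$$\liminf_{n\to\infty}\ \inf_{\hat M}\ \sup_{\mathcal N}P\{\Delta_n\ge c(\log n)^{-\beta/2}\}\ge1/2 .$$

With normal scatter the mode equals the mean, for which a known classical ordinary smooth error leads to polynomial rates (Fan and Truong, 1993). Not knowing the error law is thus very costly for normal scatter, whereas it leaves the rate for sharp modes unchanged.

## 4. Bandwidth selection

The frequency $T_n$ involves the unknown $a$, $b$ and $\beta$. However, $\hat s_T$ is observable and $A_0$ involves none of them. Fix $A\ge2A_0$ and proceed as follows at each $x\in I$.

**Step 1.** Compute $\hat N(x)$ and the starting values $z_1,\dots,z_{\hat N(x)}$.

**Step 2.** For each $z_k$, let $\hat T_k$ be the smallest $T\in\hat{\mathcal T}$ such that
$$|\hat m_T-\hat m_{T'}|\le A(\hat s_T+\hat s_{T'})\quad\text{for all }T'\in\hat{\mathcal T}\text{ with }T'>T.\tag{4.1}$$

**Step 3.** Report $\hat M(x)=\{\hat m_{\hat T_k}(x,z_k):k\le\hat N(x)\}$, using $z_k$ itself if $\hat{\mathcal T}$ is empty.

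The selected bandwidth varies with $x$ and from one curve to another.

**Theorem 4.1.** *Assume (CK1) and (CK2). For every $a>0$ and $b\ge0$ with $a+b>1$, and every $\beta\in[2,\bar\beta]$, there are $C$ and $n_0$ such that, for $n\ge n_0$,*
$$\inf_{\mathcal P(a,b,\beta,L)}P\Big\{\hat N(x)=N\text{ for all }x\in I,\ \ \Delta_n\le C\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+2a+2b-2)}\Big\}\ge1-\frac1n .$$
*The procedure depends on the class only through $L$ and $\bar\beta$.*

## 5. Examples

In these examples, all parameters are bounded functions of $x$ that are smooth on $J$. Scales and mixing weights are bounded away from zero.

**Errors.** Condition (CU2) holds with $b=2$ for an asymmetric Laplace law with vertex at zero and two $x$-dependent scales. It holds for a gamma law of shape $b$ with an $x$-dependent scale, and with $b=0$ for $U=0$. Mixing any of these with a normal law whose mean and variance depend on $x$ leaves $b$ unchanged. Hence $E(W\mid X)$ need not equal $X$. The case $b=0$ describes a survey in which an unknown fraction of respondents answer exactly.

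**Responses.** Suppose $p(x,\cdot)$ is continuous and is smooth on each side of the $m_k(x)$, with integrable derivatives. Integration by parts gives the expansion in (CP2) with $a=2$, where $d_{kl}$ is $i^{l+2}$ times the jump of $\partial_y^{l+1}p$ at $m_k(x)$. This covers mixtures of heteroscedastic asymmetric Laplace laws. Such a mixture is convex between its vertices, so it has no other local modes. A two-piece normal law with unequal scales has $a=3$.

The bimodal simulation design (C2) of Zhou and Huang (2016) satisfies (CU1) and (CP1) with $\rho(t)=e^{-t^2/8}$. Its two centre curves are therefore identified without knowledge of the error law. Theorem 4.1 does not apply to that design.

**An error-prone response.** Suppose only $Y+V$ is observed. Let $V$ be independent of $(X,Y,W)$, with an unknown law satisfying (CU2) with order $b'$. Then $\psi$ is multiplied by the characteristic function of $V$. Multiplying the two expansions shows that (CP2) still holds, with the same curves, with $a+b'$ in place of $a$, and with a larger $L$. The same procedure, run with that $L$, estimates $M(x)$ at the rate (1.1) with $b$ replaced by $b+b'$.

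## 6. Discussion

Under our assumptions, sharp modes have an advantage over means and quantiles. They are identified when those are not, and they can be estimated at the known-error rate.

Some restriction on $p(x,y)$ is unavoidable, because the model with $X=W$ and no error always fits the data. Our restriction excludes smooth modes with general heteroscedastic scatter. In particular, we do not settle the minimax question for the smooth densities of Zhou and Huang (2016). Purely normal measurement error is also excluded.

Three questions remain within our model. Turning points are identified, but we prove no rate near them. For $a\le1$ or $a+b\le3/2$ we do not claim that (1.1) is optimal. Finally, our constants are not tuned for finite samples, and we report no numerical study.

## Appendix A: Technical conditions

For $s=r+\alpha$ with $r\ge0$ an integer and $0<\alpha\le1$, let $\|g\|_s$ be the largest of $\sup_J|g^{(j)}|$, $j\le r$, and the $\alpha$-Hölder constant of $g^{(r)}$ on $J$. Put $\gamma=\beta-1\ge1$. A sum over $j<\gamma$ runs over nonnegative integers. Note that $\phi(-t|x)=\overline{\phi(t|x)}$.

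**(I) Conditions on the measurement error** ($b\ge0$)

**(CU1)** For some constant $C$, we have $|\partial_t^r\phi(t|x)|\le Ct^{-b-r}$ for $r=0,1,2$, $t\ge1$ and $x\in\mathbb R$. Also $t^b\phi(t|x)\to c(x)$ uniformly on $J$, where $c$ is continuous and nowhere zero.

**(CU2)** For $t\ge1$ and $x\in\mathbb R$,
$$\phi(t|x)=\sum_{j<\gamma}c_j(x)t^{-b-j}+R(t,x),$$
where $|c_j|\le L$ and $|\partial_t^rR|\le Lt^{-b-\gamma-r}$ for $r=0,1,2$. On $J$ we have $\|c_j\|_{\gamma-j}\le L$ and $|c_0|\ge1/L$.

**(II) Conditions on the joint density** ($1\le N<\infty$)

**(CP1)** The second relation in (2.1) holds uniformly on $J$, with $\rho(t)=t^{-a}\exp(-\sigma t^\nu)$ for some $a\in\mathbb R$, $\sigma\ge0$ and $\nu>0$. The functions $m_1<\dots<m_N$ are $C^1$ on $J$ and none is constant. The $d_k$ are continuous and nowhere zero. For some constant $C$, we have $|\psi(t,x)|\le C\rho(t)$ for $t\ge1$ and $x\in\mathbb R$.

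**(CP2)** Here $a>0$. The pair $(W,Y)$ has a density bounded by $L$, and $|\psi(t,x)|\le L(1+|t|)^{-a}$ for all real $t$ and $x$. For $t\ge1$ and $x\in J$,
$$\Big|\psi(t,x)-\sum_{k=1}^Ne^{itm_k(x)}\sum_{l<\gamma}d_{kl}(x)t^{-a-l}\Big|\le Lt^{-a-\gamma}.$$
We have $\|m_k\|_\beta\le L$ and $\|d_{kl}\|_{\gamma-l}\le L$. On $J$, each of $|d_{k0}|$, $|m_k'|$ and $m_{k+1}-m_k$ is at least $1/L$. In particular $N\le2L^2+1$.

**(III) Conditions on kernels and weights**

**(CK1)** The function $\kappa$ is real, even and $C^\infty$. It is supported in $\{1/(2L)\le|s|\le2L\}$ and equals one on $\{1/L\le|s|\le L\}$. The window $K_2$ is $C^\infty$, takes values in $[0,1]$, equals one on $[-3\ell,3\ell]$ and vanishes outside $[-4\ell,4\ell]$.

**(CK2)** The weights $\omega_0,\omega\in C_c^\infty(1,2)$ are real and integrate to one, and $\omega_0\ge0$. For a fixed $\bar\beta\ge2$, we have $\int\omega(\tau)\tau^{-j}d\tau=0$ for all integers $2\le j<\bar\beta$. Such an $\omega$ exists because distinct powers are linearly independent.

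## Appendix B: Relevant existing results

**Bernstein's inequality.** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. complex variables with $|\zeta_1|\le B$ and $E|\zeta_1|^2\le v^2$. There is an absolute constant $C$ such that, for $s\ge1$, with probability at least $1-4n^{-s}$,
$$\Big|n^{-1}\sum_j\zeta_j-E\zeta_1\Big|\le Cs(v\alpha_n+B\alpha_n^2).\tag{B.1}$$

**Endpoint asymptotics** (Erdélyi, 1956). If $a>0$ and $g\in C_c^\infty(\mathbb R)$ equals one near zero, then for every $r$, as $t\to+\infty$,
$$\int_0^\infty v^{a-1}g(v)e^{itv}dv=\Gamma(a)e^{i\pi a/2}t^{-a}+O(t^{-r}).\tag{B.2}$$

**Fano's inequality** (see Tsybakov, 2009). If $\mathrm{KL}(P_j\|P_0)\le R$ for $j=1,\dots,M$, then every test among $P_1,\dots,P_M$ has maximal error probability at least $1-(R+\log2)/\log M$. Also $\mathrm{KL}\le\chi^2$.

## Appendix C: Identification

### C.1. Proof of Lemma 3.1

Condition on $X=x+u/t$ and use the conditional independence of $W$ and $Y$. This gives
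$$\Lambda(t,x)=t^{-b-1}\int H_t(u)\psi(t,x+u/t)\,du,\qquad H_t(u)=\frac{t^b}{2\pi}\int\kappa(s)e^{isu}\phi(st\,|\,x+u/t)\,ds.\tag{C.1}$$
For large $t$ we have $|st|\ge1$ on the support of $\kappa$. Two integrations by parts in $s$ and (CU1) then give $|H_t(u)|\le C/(1+u^2)$.

Define the Schwartz functions
$$G_r(u)=\frac1{2\pi}\int_0^\infty\kappa(s)s^{-r}e^{isu}ds.$$
For fixed $u$, (CU1) gives $H_t(u)\to2\,\mathrm{Re}\{c(x)G_b(u)\}$, and (CP1) gives
$$\psi(t,x+u/t)/\rho(t)-\sum_kd_k(x)e^{itm_k(x)}e^{ium_k'(x)}\to0 .$$
By dominated convergence, the expansion holds with
$$B_k(x)=d_k(x)\int2\,\mathrm{Re}\{c(x)G_b(u)\}e^{ium_k'(x)}du .\tag{C.2}$$
Put $v=m_k'(x)$. By Fourier inversion, the integral is $\kappa(v)|v|^{-b}c(x)$ if $v<0$, the conjugate of this expression if $v>0$, and zero if $v=0$. ∎

### C.2. Proof of Theorem 3.1

A finite trigonometric sum with distinct frequencies tends to zero only if all its coefficients vanish. To see this, multiply by $e^{-itm}$ and average over a long interval.

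The two laws have the same $\Lambda$ for every choice of $\kappa$. At a given $x$, choose $\kappa$ to be nonzero at all nonzero slopes of both laws.

The ratio of the two normalizations $t^{-b-1}\rho(t)$ is identically one, or tends to zero, or tends to infinity. Suppose one normalization dominates. Choose $x$ at which a curve of that law has nonzero slope. By Lemma 3.1 its nontrivial trigonometric sum tends to zero, which is impossible. So the normalizations agree, and hence the two sums agree at every $x$. The set
$$\{m_k(x):m_k'(x)\ne0\}\tag{C.3}$$
is therefore the same under both laws, for every $x\in J$.

Let $m$ be a curve of the first law. Since it is not constant, (C.3) shows that it meets some curve $\tilde m$ of the second law. The set $\{m=\tilde m\}$ is thus nonempty and closed in $J$.

Let $x_0$ belong to this set. For $x$ in a small interval around $x_0$, some fixed neighbourhood of $m(x_0)$ contains $m(x)$ and $\tilde m(x)$, and no value of another curve of either law. On that interval, (C.3) shows that $m'\ne0$ exactly where $\tilde m'\ne0$, and that $m=\tilde m$ at those points. Those points form an open set, so the derivatives agree there. At all other points both derivatives vanish. Hence $m=\tilde m$ near $x_0$.

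By connectedness, $m=\tilde m$ on $J$. Exchanging the two laws completes the proof. ∎

### C.3. Proof of Proposition 3.1

Let $X$ have the standard normal density $f$. Let $\epsilon$ and $U$ be standard Laplace, with $X,\epsilon,U$ independent. The first law is that of $(X,X+\epsilon,X+U)$.

Put $w=0.95$. Let $V$ be zero with probability $w$ and standard Laplace otherwise. Let $U'$ be Laplace with scale $\sqrt w$, and take all variables independent. The second law is that of $(X',X+\epsilon,X'+U')$, where $X'=X+V$. The observed laws agree because
$$\Big(w+\frac{1-w}{1+t^2}\Big)\frac1{1+wt^2}=\frac1{1+t^2}.$$

Under the second law,
$$\psi(t,x)=\frac{e^{itx}}{1+t^2}\Big\{wf(x)+\frac{1-w}2\int f(x-v)e^{-|v|-itv}dv\Big\}.$$
Integration by parts on each half-line expands the integral to any order in powers of $1/t$. The expansion starts at $t^{-2}$ and has smooth coefficients and uniform remainders. Setting $w=1$ gives $\psi$ for the first law. Both laws therefore lie in $\mathcal P(2,2,\beta,L)$ for large $L$.

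The second density is $wf(x)e^{-|y-x|}/2+(1-w)p_*(x,y)$, where
$$p_*(x,y)=\tfrac14\int f(s)e^{-|x-s|-|y-s|}ds,\qquad |\partial_yp_*|\le p_*\le\tfrac14e^{-|y-x|}.$$
Since $wf(2)/2>(1-w)/4$, its $y$-derivative has the sign of $x-y$ for $x\in J$. The first law is clearly unimodal with mode $x$, so (i) holds.

Let $F$ be the distribution function of $\epsilon$. Take $r(v)=v$ for the mean, and $r(v)=F(z+v)-F(z)$ for the quantile of level $F(z)$. Since $Y-X'=\epsilon-V$ and $r(0)=0$, the two functionals agree at $x$ if and only if
$$\int r(v)e^{-|v|}f(x-v)\,dv=0.$$
The left side is real analytic in $x$. It is not identically zero, because the Fourier transform of $f$ never vanishes. It therefore has finitely many zeros in $J$, which proves (ii). ∎

## Appendix D: Proof of Lemma 3.2

**Step 1: the window.** Write $K_2(y)=\int\kappa_2(s)e^{isy}ds$, with $\kappa_2$ a Schwartz function. Formula (C.1) holds for $\Lambda(t,x,z)$ with $\psi$ replaced by
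$$\psi_z(t,x')=\int\kappa_2(s)e^{-isz}\psi(t+s,x')\,ds .$$
The range $|s|>t/2$ contributes $O(t^{-r})$ for every $r$. Hence $|\psi_z(t,x')|\le Ct^{-a}$ for all $x'$.

For $x'\in J$ and $|s|\le t/2$, insert the expansion in (CP2). Expand each $(t+s)^{-a-l}$ in powers of $s$, with remainder $O\{(1+|s|)^{\lceil\gamma\rceil}t^{-a-\gamma}\}$, and restore the tails of the integral. The terms obtained are multiples of
$$\int\kappa_2(s)s^re^{is\{m_{k'}(x')-z\}}ds=(-i)^rK_2^{(r)}\{m_{k'}(x')-z\}.$$

If $|x'-x|\le\ell/L$, then $|m_k(x')-z|\le3\ell$, and $|m_{k'}(x')-z|\ge7\ell$ for $k'\ne k$. Only the terms with $r=0$ and $k'=k$ survive. For such $x'$,
$$t^a\psi_z(t,x')=e^{itm_k(x')}\sum_{l<\gamma}d_{kl}(x')t^{-l}+O(t^{-\gamma}).\tag{D.1}$$

**Step 2: the error.** Insert (CU2) into $H_t$, and integrate the remainder by parts twice. For $t\ge2L$,
$$H_t(u)=\sum_{j<\gamma}t^{-j}\,2\,\mathrm{Re}\{c_j(x+u/t)G_{b+j}(u)\}+O\Big(\frac{t^{-\gamma}}{1+u^2}\Big).\tag{D.2}$$

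**Step 3: the expansion.** We have
$$t^{q+1}\Lambda(t,x,z)=\int H_t(u)\,t^a\psi_z(t,x+u/t)\,du .$$
The remainder in (D.2) contributes $O(t^{-\gamma})$. So does the range $|u|>t\ell/L$, because the $G_{b+j}$ decay rapidly. On the remaining range we use (D.1), whose remainder also contributes $O(t^{-\gamma})$.

Replace $t^{-j}c_j(x+u/t)$ and $t^{-l}d_{kl}(x+u/t)$ by their Taylor polynomials at $x$. The errors are $O\{t^{-\gamma}(1+|u|)^\gamma\}$. Likewise,
$$tm_k(x+u/t)=tm_k(x)+um_k'(x)+\vartheta+O(|u|^\beta t^{-\gamma}),\qquad \vartheta=\sum_{2\le r<\beta}\frac{m_k^{(r)}(x)u^r}{r!\,t^{r-1}} .$$
The quantity $\vartheta$ is real and is $O\{(1+|u|)^\beta/t\}$. Thus $e^{i\vartheta}=\sum_{r<\gamma}(i\vartheta)^r/r!+O(|\vartheta|^{\lceil\gamma\rceil})$.

Multiply out and remove the factor $e^{itm_k(x)}$. Each retained term is $t^{-r}e^{ium_k'(x)}$, with $r<\gamma$ an integer, times a polynomial in $u$ and a Schwartz function, neither depending on $t$. Every other term is bounded by $t^{-\gamma}$ times a rapidly decreasing function. Integrating and restoring the tails gives
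$$\Lambda(t,x,z)=t^{-q-1}e^{itm_k(x)}\Big\{\sum_{r<\gamma}B_{kr}(x)t^{-r}+O(t^{-\gamma})\Big\}.\tag{D.3}$$
The coefficients are bounded. The leading one, $B_{k0}=B_k$, is given by (C.2) with $c=c_0$ and $d_k=d_{k0}$, so $|B_k|\ge L^{-2-b}$. The same argument with $\psi$ in place of $\psi_z$, summed over $k$, gives (3.1).

**Step 4: the phase.** For large $t$, the braces in (D.3) equal $B_k\{1+O(1/t)\}$. Expanding the logarithm gives
$$\theta(t)=tm_k(x)+\theta_0+\sum_{1\le r<\gamma}\theta_rt^{-r}+O(t^{-\gamma}).$$
By integration by parts and (CK2), the functional $g\mapsto-T^{-1}\int\omega'(\tau)g(T\tau)d\tau$ sends $t$ to one. It annihilates constants and $t^{-r}$ for $1\le r<\gamma$. The remainder contributes $O(T^{-\gamma-1})=O(T^{-\beta})$, which proves (3.2). ∎

## Appendix E: Proof of Lemma 3.3

We use only that the density of $(W,Y)$ is bounded by $L$. First fix the parameters and apply (B.1) with $s=11$.

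For (3.3), the summands are bounded by a constant.

For (3.4), they are bounded and have second moment at most $8\ell L\|K_1\|_2^2/t$. Also $\alpha_n\le2t^{-1/2}$, so both terms in (B.1) have the required order.

For (3.5), the summands are $\zeta_x(W_j,Y_j)$, where
$$\zeta_x(w,y)=K_2(y-z)\int\frac{\omega'(\tau)K_1\{T\tau(w-x)\}}{\Lambda(T\tau,x,z)}\,e^{iT\tau y}\,d\tau .$$
Clearly $|\zeta_x|\le C/\lambda_T$. Plancherel's theorem in $y$, followed by integration in $w$, gives
$$E|\zeta_x|^2\le\frac{2\pi L}T\int\frac{\omega'(\tau)^2\|K_1\|_2^2}{T\tau\,|\Lambda(T\tau,x,z)|^2}\,d\tau\le\frac C{T^2\lambda_T^2}.$$
Since $\alpha_n\le1/T$, (B.1) gives a bound of the form (3.5).

To make the bounds uniform, take nets of mesh $n^{-4}$ in the continuous parameters. For (3.5), take the net in $x$ inside the nonrandom set $\{x\in I:\lambda_T\ge\alpha_n/2\}$. There are $O(n^9)$ points in all, so a union bound applies.

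The summands in (3.3) and (3.4) have Lipschitz constant $O(1/\alpha_n)$ in the parameters. For the derivative in $t$, this uses the boundedness of $uK_1'(u)$ and the compact support of $K_2$. The discretization errors are therefore negligible.

In (3.5), moving to a nearest net point changes $\lambda_T$ by a factor $1+o(1)$. It changes $\zeta_x$ uniformly by $O(T\alpha_n^{-2}n^{-4})=o(\alpha_n^2)$. The right side of (3.5) is at least a constant times $\alpha_n^2$, so this error is negligible too. ∎

## Appendix F: Proofs of Theorems 3.2 and 4.1

We work on the event of Lemma 3.3, with $n$ large.

**Starting values.** Let $G(v)=\int\omega_0(\tau)\tau^{-q-1}e^{i\tau v}d\tau$. Then $G(0)>0$ and $|G(v)|\le C/(1+|v|)$. By (3.1) and (3.3),
$$T_0^{q+1}\hat Q(x,y)=\sum_kB_k(x)\,G[T_0\{m_k(x)-y\}]+O(1/T_0).$$
The modulus of the right side is bounded above everywhere, and is bounded away from zero at each $y=m_k(x)$. It is $O(1/T_0)$ when $y$ is farther than $\ell$ from $M(x)$.

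Hence $S(x)$ contains $M(x)$ and lies within $\ell$ of it. The curves are at least $10\ell$ apart, so induction gives $y_k\in[m_k(x)-\ell,m_k(x)]$ and $\hat N(x)=N$. Thus $|z_k-m_k(x)|\le2\ell$, and Lemma 3.2 gives $\lambda_T\asymp T^{-q-1}$ for all $T\in\mathcal T$.

**Error at a given frequency.** By (3.4), $|\hat\Lambda-\Lambda|\le\alpha_n/4$ on $[T_0,2/\alpha_n]$. For $T\in\hat{\mathcal T}$ this implies $\frac34\hat\lambda_T\le\lambda_T\le\frac54\hat\lambda_T$. Consequently $\lambda_T\ge\alpha_n/2$ and $\hat s_T\asymp\alpha_nT^{q-1}$.

On $[T,2T]$, put $\xi=(\hat\Lambda-\Lambda)/\Lambda$. Then $|\xi|\le1/3$, so $|\log(1+\xi)-\xi|\le|\xi|^2$. Up to a constant, $\hat\theta=\theta+\mathrm{Im}\log(1+\xi)$. Combining (2.2), (3.2), (3.4) and (3.5) gives
$$|\hat m_T-m_k(x)|\le C_1T^{-\beta}+\frac{C_0\alpha_n}{T^2\lambda_T}+\frac{\|\omega'\|_1C_0^2\alpha_n^2}{T^2\lambda_T^2}\le C_1T^{-\beta}+A_0\hat s_T ,$$
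where the last step uses $\alpha_n\le\hat\lambda_T$.

Since $\beta\ge2$, we have $T_n^{-q-1}\ge\alpha_n$. For small $c_1$, every $T\in\mathcal T$ with $T\le c_1T_n$ therefore has $\lambda_T\ge2\alpha_n$, and so belongs to $\hat{\mathcal T}$. This proves Theorem 3.2.

**The selected frequency.** Let $T_*$ be the largest element of $\hat{\mathcal T}$ not exceeding $C_2T_n$, with $C_2\ge1$ to be chosen. By Theorem 3.2, $T_*\ge c_1T_n/2$. Hence $C_1T_*^{-\beta}\le C_3\delta_n$, where $C_3$ does not depend on $C_2$.

Any $T'\in\hat{\mathcal T}$ above $T_*$ exceeds $C_2T_n$, so $\hat s_{T'}\ge cC_2^{q-1}\delta_n$. Since $q>1$, we can fix $C_2$ so that $A_0\hat s_{T'}\ge2C_3\delta_n$. Then (3.6) gives
$$|\hat m_{T_*}-\hat m_{T'}|\le2C_3\delta_n+A_0(\hat s_{T_*}+\hat s_{T'})\le A(\hat s_{T_*}+\hat s_{T'}).$$
So $T_*$ satisfies (4.1), and $\hat T_k\le T_*$. Applying (4.1) at $\hat T_k$ yields
$$|\hat m_{\hat T_k}-m_k(x)|\le A(\hat s_{\hat T_k}+\hat s_{T_*})+C_3\delta_n+A_0\hat s_{T_*}\le C\delta_n ,$$
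because both noise levels are at most a constant times $\alpha_n(C_2T_n)^{q-1}$. This proves Theorem 4.1. ∎

## Appendix G: Proof of Theorem 3.3

We bend the mode curve inside a box of side about $h$. We then cancel the low-order moments of the perturbation in the $x$-direction, so that convolution with the error hides it.

### G.1. Construction

Let $\Theta(v)=v_+^{a-1}+2(-v)_+^{a-1}$. Choose a compactly supported density $f_\epsilon$ that equals $1-\Theta$ near zero. Take it to be smooth away from zero, monotone on each half-line, and positive on $[-3,3]$. By (B.2), its characteristic function is $dt^{-a}+O(t^{-r})$ for every $r$, where
$$d=-\Gamma(a)(e^{i\pi a/2}+2e^{-i\pi a/2})\ne0.$$

Choose a bounded density $f_X\ge c/(1+x^2)$ that equals a constant $f_0$ on $J$. Put
$$m^{(0)}(x)=\max\{-2,\min(x,2)\},\qquad p_0(x,y)=f_X(x)f_\epsilon\{y-m^{(0)}(x)\}.$$

Let $h=1/T_n$ and $\eta=c_*h^\gamma$, with $c_*\in(0,1)$ to be chosen. Take $g\in C_c^\infty(-1,1)$ with $0\le g\le1$ and $g=1$ on $[-1/2,1/2]$. Define
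$$\Phi_\eta(u,v)=v-u-\eta g(u)g(v-u),\qquad D_\eta(u,v)=\Theta(v-u)-\Theta\{\Phi_\eta(u,v)\}.$$
The function $D_\eta$ is supported in $|u|<1$, $|v|<2$. For small $\eta$, both $\partial_v\Phi_\eta$ and $-\partial_u\Phi_\eta$ lie in $[1/2,2]$.

For $0\le r\le\lceil b\rceil$, let $\mu_r(v,\eta)=\int u^rD_\eta(u,v)\,du$. Insert the factor $g(u/2)$, which equals one on the support. In the two resulting integrals, substitute $s=v-u$ and $s=\Phi_\eta(u,v)$ respectively. Each becomes the integral of $\Theta(s)$ against a smooth function of $(s,v,\eta)$ with compact support in $s$. So $\mu_r$ is smooth. It vanishes at $\eta=0$, so it and all its $v$-derivatives are $O(\eta)$.

Choose $e_r\in C_c^\infty(3,4)$ with $\int u^{r'}e_r(u)du=1\{r=r'\}$ for $r,r'\le\lceil b\rceil$, and set
$$D^*_\eta(u,v)=D_\eta(u,v)-\sum_r\mu_r(v,\eta)e_r(u).$$
For each $v$, the $u$-moments of $D_\eta^*$ vanish up to order $\lceil b\rceil$.

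For $j=1,\dots,M=\lfloor1/(6h)\rfloor$, let $x_j=-1/2+6jh$ and
$$p_j(x,y)=p_0(x,y)+f_0h^{a-1}D^*_\eta(u,v),\qquad u=\frac{x-x_j}h,\quad v=\frac{y-x_j}h .$$
For large $n$, each $p_j$ is a bounded density.

### G.2. The laws belong to $\mathcal P_U$

Put $m^{(j)}(x)=x+h\eta g(u)$ on $J$. Since $h\eta=c_*h^\beta$, the norm $\|m^{(j)}\|_\beta$ is bounded. The slope lies in $[1/2,2]$.

For $|u|<1$, write $s=y-x$ and $\delta=h\eta g(u)$. Then
$$p_j(x,y)=f_0f_\epsilon\{s-\delta g(s/h)\},$$
which is unimodal in $y$ with unique mode $m^{(j)}(x)$.

For $3<u<4$, the perturbation lives where $v-u\in[-6,-1]$. There $|\Theta'|$ is bounded below, while the $v$-derivative of $D_\eta^*$ is $O(\eta)$. Monotonicity is preserved and the mode remains at $x$. For other $u$ nothing changes.

It remains to check the expansion in (CP2). Let $R(y)=p_j(x,y)-f_0f_\epsilon\{y-m^{(j)}(x)\}$. We claim that its Fourier transform is $O(t^{-a-\gamma})$ for $t\ge1$, uniformly in $x\in J$ and $n$.

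For $3<u<4$, the bounds on $\mu_r$ show that the transform is $O\{h^a\eta(ht)^{-a-\gamma}\}=O(t^{-a-\gamma})$.

For $|u|<1$,
$$R=f_0\delta\{1-g(s/h)\}\int_0^1f_\epsilon'\big[s-\delta+\tau\delta\{1-g(s/h)\}\big]\,d\tau .$$
This function is smooth, has bounded support and vanishes for $|s|\le h/2$. Its $r$th derivative is $O(\delta|s|^{a-2-r})$. For integers $r>a-1$, its transform is therefore $O\{\delta h^{a-1}(ht)^{-r}\}$. Use $r=\lfloor a+\gamma\rfloor$ when $ht\le1$, and the next integer when $ht>1$. This gives $O(\delta h^{-\beta}t^{-a-\gamma})=O(t^{-a-\gamma})$, as claimed.

Hence (CP2) holds for large $L$, with $d_{10}=f_0d$ and the other coefficients zero.

### G.3. Divergence

Let $F_v(s)=\int e^{isu}D^*_\eta(u,v)\,du$ and $Z_v=|F_v|+|F_v'|$. We claim that, uniformly in $v$,
$$\int|s|^{-2b}Z_v(s)^2ds\le C\eta^2.\tag{G.1}$$

We have $\partial_\eta D_\eta=\Theta'(\Phi_\eta)g(u)g(v-u)$, whose $L^1(du)$ norm is bounded because $a>1$. Thus $\int|D^*_\eta|du\le C\eta$. The vanishing moments then give $Z_v(s)\le C\eta|s|^{\lceil b\rceil}$, which handles $|s|\le1$.

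For $|s|>1$ and $a\ge2$, use $|D^*_\eta|\le C\eta$ and Plancherel's theorem.

For $|s|>1$ and $1<a<2$, let $u_*$ be the zero of $\Phi_\eta(\cdot,v)$. The functions $\partial_\eta D_\eta$ and $u\,\partial_\eta D_\eta$ are compactly supported and are $O(|u-u_*|^{a-2})$. Their $u$-derivatives are $O(|u-u_*|^{a-3})$. Split the Fourier integral at $|u-u_*|=1/|s|$ and integrate the outer part by parts. The result is $O(|s|^{1-a})$. Integrating in $\eta$ and adding the smooth correction gives $Z_v(s)\le C\eta|s|^{1-a}$. Since $a+b>3/2$, (G.1) follows.

Let $P_j$ be the law of $(W,Y)$ under $p_j$, and let $\Xi$ be the difference between the densities of $P_j$ and $P_0$. It vanishes unless $|y-x_j|\le2h$. On that strip $p_0(x,y)\ge c/(1+x^2)$, so the density of $P_0$ is at least $c'/(1+w^2)$.

By (CU2) and $E|U|<\infty$, the characteristic function of $U$ satisfies $|\phi_U(t)|+|\phi_U'(t)|\le C|t|^{-b}$. The Fourier transform of $\Xi(x_j+\cdot,y)$ is $f_0h^a\phi_U(t)F_v(ht)$. Plancherel's theorem and (G.1) give
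$$\int\{1+(w-x_j)^2\}\,\Xi(w,y)^2dw\le Ch^{2a}\int|t|^{-2b}Z_v(ht)^2dt\le C\eta^2h^{2q-1}.$$
Integrating over the strip yields
$$\chi^2(P_j\|P_0)\le C\eta^2h^{2q}=Cc_*^2h^{2\beta+2q-2}=Cc_*^2\,\frac{\log n}n .$$

The $n$-sample divergences are thus at most $Cc_*^2\log n$, while $\log M\asymp\log n$. For small $c_*$, Fano's inequality gives a testing error of at least $1/2$. Distinct curves $m^{(j)}$ are at uniform distance $c_*h^\beta=c_*\delta_n$ on $I$. An estimator with $\Delta_n<c_*\delta_n/2$ would therefore identify $j$, and the theorem follows. ∎

## Appendix H: Proof of Theorem 3.4

### H.1. Upper bound

Here $e^{t^2/2}\psi(t,x)=f_X(x)e^{itm(x)}$, which is bounded and has the form (D.1) with no remainder. Take $\bar\beta\ge\beta$. Steps 2–4 of Appendix D apply with this function in place of $t^a\psi_z$. They show that $|\Lambda(t,x)|\asymp t^{-3}e^{-t^2/2}$, and that (3.2) holds for the argument of $\Lambda(\cdot,x)$.

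Use (2.2) with $\hat\Lambda(t,x)$ in place of $\hat\Lambda(t,x,z)$, and with $T=(\log n)^{1/2}/4$. On $[T,2T]$ we have $|\Lambda|\ge cT^{-3}n^{-1/8}$.

With probability tending to one, $n^{-1}\sum_j|Y_j|\le n$. On this event $\hat\Lambda$ has Lipschitz constant $O(n)$ in $(t,x)$, and so does $\Lambda$. By (B.1) and a net, $\sup|\hat\Lambda-\Lambda|\le C\alpha_n$ over $[T,2T]\times I$ with probability tending to one, uniformly over the class. Then
$$\Delta_n\le CT^{-\beta}+CT^2n^{1/8}\alpha_n=O\{(\log n)^{-\beta/2}\}.$$

### H.2. Lower bound

Let $h=(8\log n)^{-1/2}$ and $\eta=h^\gamma$. With $g$ as in Appendix G, put $S(z)=z+h\eta g(z/h)$. Let $Z$ have a bounded density $f_Z\asymp(1+|z|)^{-3}$ that equals a constant $f_0$ on $J$.

Let $f_U(u)=\frac32(1+|u|)^{-4}$. Integrating $u^rf_U(u)e^{itu}$ by parts on each half-line, for $r=0,1,2$, shows that its characteristic function $\phi_U$ satisfies (CU2) with $b=2$.

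Let $k$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $k_h=h^{-1}k(\cdot/h)$. With convolutions taken in $z$, define
$$r_0(z,w)=f_Z(z)f_U(w-z),\qquad D(z,w)=f_Z(z)f_U\{w-S(z)\}-r_0(z,w),$$
$$r_1=r_0+D-k_h*D .$$
Under hypothesis $j\in\{0,1\}$, the pair $(Z,W)$ has density $r_j$, and $Y=Z+\epsilon$ with $\epsilon$ independent. We set $X=Z$ if $j=0$ and $X=S(Z)$ if $j=1$.

The mode curves are the identity and $S^{-1}$. They differ by $h^\beta$ at $x=S(0)$. Moreover $S^{-1}(x)=x+h\eta g_\eta(x/h)$, where $g_\eta$ is supported in $[-1,1]$ and has derivatives bounded uniformly in $\eta$. The conditions on $m$, $f_X$ and $E|Y|$ therefore hold for large $L$.

We next check that $r_1$ is a density. We have $\int D\,dw=0$ and $|D|\le Ch\eta(1+|w|)^{-4}1\{|z|\le h\}$. Hence, for large $n$,
$$|k_h*D|\le Ch\eta(1+|w|)^{-4}(1+|z|)^{-7}\le\tfrac12f_Z(z)f_U\{w-S(z)\}.$$
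So $r_1$ is nonnegative and has $Z$-marginal $f_Z$.

Under hypothesis 1, the error has conditional characteristic function $\phi_U(t)\{1-\Upsilon/f_Z(z)\}$. With $u=z/h$ and $\tau=th$,
$$\Upsilon=if_0\tau\int_0^\eta\!\!\int k(u-v)g(v)\exp\big[i\tau\{v+\eta'g(v)-u-\eta g(u)\}\big]\,dv\,d\eta' .$$
The expression in braces has $v$-derivative at least $1/2$. Repeated integration by parts in $v$ gives
$$|\partial_\tau^r\Upsilon|\le C\eta\,\tau^{-\gamma-r}(1+|u|)^{-3},\qquad r=0,1,2.$$
Thus $|\partial_t^r\Upsilon|\le Ct^{-\gamma-r}f_Z(z)$. Condition (CU2) therefore holds, with the same coefficients $c_j$ as for $\phi_U$.

Finally, let $\varphi$ be the standard normal density. The two observed densities differ by $D*(\varphi-k_h*\varphi)$. The Fourier transform of $\varphi-k_h*\varphi$ vanishes on $[-1/h,1/h]$. It and its derivative have $L^2$ norm $O(e^{-1/(4h^2)})=O(n^{-2})$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\|\varphi-k_h*\varphi\|_1=O(n^{-2})$.

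Since $\|D\|_1\le2$, the two $n$-sample laws are at total variation distance $O(1/n)$. Under one of them, any estimator has $\Delta_n\ge h^\beta/2$ with probability at least $1/2-o(1)$. ∎

## References

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. *Ann. Statist.* **44**.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* **78**.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36**.

Einbeck, J. and Tutz, G. (2006). Modelling beyond regression functions: an application of multimodal regression to speed–flow data. *J. R. Stat. Soc. C* **55**.

Erdélyi, A. (1956). *Asymptotic Expansions*. Dover.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**.

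Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21**.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**.

Goldenshluger, A., Juditsky, A., Tsybakov, A. and Zeevi, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity. *Ann. Inst. H. Poincaré Probab. Statist.* **44**.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**.

Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76**.

Hu, Y., Schennach, S. M. and Shiu, J.-L. (2022). Identification of nonparametric monotonic regression models with continuous nonclassical measurement errors. *J. Econometrics* **226**.

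Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

Li, X. and Huang, X. (2019). Linear mode regression with covariate measurement error. *Canad. J. Statist.* **47**.

Liu, Q. and Huang, X. (2024). Parametric modal regression with error in covariates. *Biom. J.* **66**. arXiv:2212.01699.

Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24**.

Nghiem, L. H., Byrd, M. C. and Potgieter, C. J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika* **107**.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108**.

Shi, J., Zhang, Y., Yu, P. and Song, W. (2021). SIMEX estimation in parametric modal regression with measurement error. *Comput. Statist. Data Anal.* **157**. arXiv:1909.12331.

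Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhou, H. and Huang, X. (2016). Nonparametric modal regression in the presence of measurement error. *Electron. J. Stat.* **10**, 3579–3620.
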